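# Irreducible Interacting Flows Leave Small Models with Visible Biases, Except for Free Fermions on a Ring

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which finite-state master equations can be solved exactly inside a statistical model of small dimension. The model consists of positive distributions on a set $X\subseteq\{0,1\}^n$ and has a free bias for every bit, as Boltzmann machines of any width and depth do. Nothing else is required of it. For every irreducible flow on $X$ we compute the least dimension of such a model that the flow preserves. This number adds over independent groups of bits. If the flow does not split into such groups, it is $|X|-1$ or $|X|-2$, with two families of exceptions. Up to a Doob transform, the exceptions are free fermions on a path or a cycle, with or without pair creation. They preserve explicit determinantal or Pfaffian models of dimension at most $n(n+1)/2$. No locality is assumed: nonnegativity of the rates forces the one-dimensional geometry. As a consequence, single-site Gibbs sampling of a connected Ising model on $n$ spins generically leaves every Boltzmann machine with fewer than $2^n-2$ parameters. So does an irreducible nearest-neighbor diffusion on a line of $2^n\ge8$ points, in any $n$-bit code. The results concern exact invariance and give no approximation bounds.

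## 1 Models, Markov flows, and the result

Let $X\subseteq\{0,1\}^n$ have $N\ge2$ elements, with no coordinate constant on $X$. Write $\Delta$ for the strictly positive probability vectors on $X$. Let $L$ be a real $X\times X$ matrix with nonnegative off-diagonal entries. A *jump* $x\to y$ is a pair $x\ne y$ with $L(y,x)>0$. Unless stated otherwise, $L$ is *irreducible*: jumps lead from every state to every other. Define two families of maps on $\Delta$ by

$$T_tp\propto e^{tL}p\quad(t\ge0),\qquad (B_bp)(x)\propto e^{b\cdot x}p(x)\quad(b\in\mathbb R^n).\tag{1}$$

If the columns of $L$ sum to zero, then $L$ is a Markov generator and $T_t$ solves its master equation. Allowing other diagonals also covers chains conditioned on survival.

A nonempty set $\mathcal M\subseteq\Delta$ is an *exact model* if all the maps (1) send it into itself. No regularity is assumed. Put

$$d(L)=\inf\{\dim\mathcal M:\mathcal M\text{ is an exact model}\},$$

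where $\dim$ is Hausdorff dimension. Closure under the biases $B_b$ holds for every family

$$p_\theta(x)\propto f_\theta(x)=h_\omega(x)\prod_{i=1}^na_i^{x_i},\qquad\theta=(a,\omega)\in\mathbb R_{>0}^M,\tag{2}$$

with $h_\omega>0$. For a Boltzmann machine on any graph, $h_\omega$ is a polynomial in the exponentiated weights and hidden biases.

Ferudun [1] proved that independent bit flips preserve the restricted Boltzmann machine with one hidden unit. He also proved that, for $n\ge4$, they generically leave the one with two. We let both the flow and the model vary. The answer needs three definitions.

**Splitting.** Call $L$ *equivalent* to $u^{-1}Lu+cI$, for a positive diagonal matrix $u$ and a real number $c$. This includes the Doob transform and does not change $d(L)$. We say that $L$ *splits* if the coordinates fall into two nonempty groups such that $X=X'\times X''$ and $L$ is equivalent to $L'\otimes I+I\otimes L''$. For a Markov generator this means that the two groups evolve independently (Lemma 6).

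**Ring systems.** Take $r\ge5$ sites, indexed modulo $r$, and let $\Omega$ be one of

$$\Omega_k=\{\eta\in\{0,1\}^r:|\eta|=k\}\quad(2\le k\le r-2),\qquad\Omega_{\rm ev}=\{\eta\in\{0,1\}^r:|\eta|\text{ even}\}.$$

A *ring matrix* on $\Omega$ has entries

$$H(\eta\oplus e_a\oplus e_{a+1},\eta)=w_a(\eta_a,\eta_{a+1})\ge0,\qquad H(\eta,\eta)=c+\sum_a\mu_a\eta_a,\tag{3}$$

and all its other entries vanish. On $\Omega_k$ we set $w_a(0,0)=w_a(1,1)=0$. Weights may be zero, so paths are included. We call $(X,L)$ a *ring system* if there is a bijection $X\to\Omega$ under which every coordinate $x_i$ is some $\eta_a$ or $1-\eta_a$, and $L$ is equivalent to a ring matrix.

**Antipodal flows.** Put $\bar x_i=1-x_i$. We call $L$ *antipodal* if $X$ is closed under $x\mapsto\bar x$, and there are $c\in\mathbb R$ and a nowhere-zero real function $\beta$ with $\beta(\bar x)=\beta(x)$ such that

$$\beta(y)L(y,x)+\beta(x)L(\bar x,\bar y)=c\,\beta(x)\,\mathbf 1_{x=y}\qquad(x,y\in X).\tag{4}$$

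**Theorem 1.** *Let $L$ be irreducible. If $L$ is equivalent to $L'\otimes I+I\otimes L''$ as above, then $d(L)=d(L')+d(L'')$. If $L$ does not split, then*

$$d(L)=\begin{cases}k(r-k)&\text{for a ring system on }\Omega_k,\\ r(r-1)/2&\text{for a ring system on }\Omega_{\rm ev},\\ N-2&\text{if }L\text{ is antipodal and is not a ring system},\\ N-1&\text{in all other cases.}\end{cases}$$

*The infimum defining $d(L)$ is attained. In the last case every exact model has nonempty interior in $\Delta$.*

A parametrized model below this dimension is left at almost every parameter.

**Theorem 2.** *Let $L$ be irreducible, and consider a family (2) with $M<d(L)$ parameters.*

(a) *If $h_\omega$ is real analytic in $\omega$, then for almost every $\theta$ the velocity of $T_tp_\theta$ at $t=0$ lies outside the range of $Dp_\theta$.*

(b) *If $h_\omega$ is polynomial in $\omega$, there is a nonzero real polynomial $Q(\theta)$ with the following property. Whenever $Q(\theta)\ne0$, the distribution $T_tp_\theta$ lies outside the Zariski closure of the family for all sufficiently small $t>0$.*

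**Corollary 3.** (a) *Suppose that $L$ is irreducible and does not split, and that every jump changes exactly one coordinate. Then $d(L)\ge N-2$. This applies to single-site Gibbs sampling of any Ising model with connected coupling graph.*

(b) *Suppose that $L$ is irreducible and its undirected graph of jumps has no four-cycle. Then $d(L)\ge N-2$, however the states are coded by bits. This applies to every irreducible nearest-neighbor discretization of a diffusion on an interval or a circle with $N\ge5$ points.*

(c) *Consider the contact process with positive infection and recovery rates on a connected graph with $n\ge2$ vertices. Every exact model on $\{0,1\}^n$ for this reducible chain has dimension at least $2^n-3$.*

The proof finds a smallest exact model inside a closed orbit of a Lie group. Because bits take only two values, a theorem of Serre and Deligne leaves a short list of possible orbits. A sign identity for three jumps then turns the two small orbits into rings.

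## 2 Ring systems: an explicit exact evolution

In a ring system, at most one site is unrepresented among the coordinates $x_i$. Otherwise, exchanging unequal values at two unrepresented sites would change $\eta$ but not $x$. Hence $r\le n+1$.

On the exterior algebra $\Lambda\mathbb C^r$, let $\xi_a$ be multiplication by the $a$th generator and $\partial_a$ the corresponding contraction. These operators anticommute, except that $\partial_a\xi_a+\xi_a\partial_a=I$. Let $\xi_\eta$ be the product of the generators with $\eta_a=1$, in increasing order. Identify functions on $\Omega$ with the span $W$ of the $\xi_\eta$, $\eta\in\Omega$. Thus $W$ is $\Lambda^k$ or $\Lambda^{\rm ev}$.

A ring matrix acts on $W$ as

$$H=cI+\sum_{a,b}K_{ab}\xi_a\partial_b+\frac12\sum_{a,b}C_{ab}\xi_a\xi_b+\frac12\sum_{a,b}R_{ab}\partial_b\partial_a.\tag{5}$$

Here $C$ and $R$ are skew-symmetric, $K_{aa}=\mu_a$, and for $1\le a<r$,

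$$K_{a+1,a}=w_a(1,0),\quad K_{a,a+1}=w_a(0,1),\quad C_{a,a+1}=w_a(0,0),\quad R_{a,a+1}=w_a(1,1).$$

A move on the closing edge picks up the parity of the occupied sites among $2,\dots,r-1$. That parity is determined by $\Omega$ and the type of move. With $\epsilon=(-1)^{|\eta|-1}$, which is constant on $\Omega$, we therefore put

$$K_{1r}=\epsilon w_r(1,0),\quad K_{r1}=\epsilon w_r(0,1),\quad C_{1r}=w_r(0,0),\quad R_{1r}=w_r(1,1).$$

All entries not determined by these rules are zero.

**Proposition 4.** *A ring matrix preserves the following models, which are also closed under biases of the $\eta_a$.*

(a) *On $\Omega_k$, take $p(\eta)\propto\det Y_\eta$, where $Y$ is a real $r\times k$ matrix whose maximal minors $\det Y_\eta$ are all positive. The dimension is $k(r-k)$, and the evolution is $\dot Y=KY$.*

(b) *On $\Omega_{\rm ev}$, take $p(\eta)\propto\operatorname{Pf}A_\eta$, where $A$ is a real skew-symmetric $r\times r$ matrix whose principal Pfaffians of even order are all positive. The dimension is $r(r-1)/2$, and the evolution is*

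$$\dot A=C+KA+AK^T+ARA.\tag{6}$$

*Proof.* The matrix $e^{tH}$ is nonnegative with positive diagonal, so it preserves positivity. A bias replaces $Y$ by $SY$, or $A$ by $SAS$, with $S$ positive diagonal.

In (a), the vector $\sum_\eta\det(Y_\eta)\xi_\eta$ is the exterior product of the columns of $Y$. The operator $\sum K_{ab}\xi_a\partial_b$ is the derivation that extends $K$, which gives the evolution. The model is open in the real Grassmannian, and a Vandermonde matrix shows that it is nonempty.

In (b), put $\Psi_A=\exp(\frac12\xi^TA\xi)=\sum_\eta\operatorname{Pf}(A_\eta)\xi_\eta$. Then

$$\partial_b\Psi_A=(A\xi)_b\Psi_A,\qquad\partial_b\partial_a\Psi_A=\bigl(A_{ab}-(A\xi)_a(A\xi)_b\bigr)\Psi_A.$$

Substitution in (5) gives

$$H\Psi_A=\Bigl(c+\tfrac12\sum_{a,b}R_{ab}A_{ab}+\tfrac12\xi^T(C+KA+AK^T+ARA)\xi\Bigr)\Psi_A.$$

Hence $e^{tH}\Psi_{A(0)}$ is a multiple of $\Psi_{A(t)}$ for as long as (6) has a solution. The entries $A_{ab}(t)$, $a<b$, are then ratios of coordinates of the positive vector $e^{tH}\Psi_{A(0)}$. They cannot blow up in finite time. The same ratios show that $A$ is identifiable. The admissible matrices form an open set. It contains the matrix with $A_{ab}=1$ for $a<b$, whose even principal Pfaffians all equal one. $\square$

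Multiplying by the diagonal matrix $u$ of the equivalence gives an exact model for any ring system. Both dimensions are less than $N-2$, because

$$\binom rk\ge1+k(r-k)+\binom k2\binom{r-k}2,\qquad2^{r-1}\ge1+\binom r2+\binom r4.\tag{7}$$

The solvability in Proposition 4 is classical. Part (a) contains noncolliding walks [2]. In part (b), suppose that $w_a(0,0)+w_a(1,1)=w_a(0,1)+w_a(1,0)$ for all $a$. The total exit rate is then affine, so the Markov generator with these rates is a ring matrix. This includes Glauber's Ising chain in domain-wall variables [3, 4]. Our concern is the converse.

## 3 The smallest exact model is a closed orbit

Let $V=\mathbb C^X$, with basis $(e_x)$, and view $\Delta$ as a subset of $\mathbb P(V)$. Let $D_i$ be multiplication by $x_i$. Write $\mathfrak g$ for the complex Lie algebra generated by $I,L,D_1,\dots,D_n$.

The $D_i$ separate the basis vectors. A $\mathfrak g$-invariant subspace is therefore spanned by some of the $e_x$, and irreducibility of $L$ makes it $0$ or $V$. A Lie algebra of matrices acting irreducibly is reductive with scalar center. Thus

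$$\mathfrak g=\mathbb CI\oplus\mathfrak s,\qquad\mathfrak s\text{ semisimple}.$$

Let $G$ be the connected algebraic group of $\mathfrak s$. It has a unique closed orbit $O\subseteq\mathbb P(V)$, the orbit of a highest weight line, and $O$ lies in every orbit closure [5, Lecture 23].

A real matrix $A$ defines on $\Delta$ the vector field $v_A(p)=Ap-(\mathbf 1^TAp)p$. Up to sign, $A\mapsto v_A$ preserves brackets.

**Lemma 5.** *The set $O\cap\Delta$ is an exact model and a real manifold of dimension $\dim_{\mathbb C}O$. Any nonempty submanifold of $\Delta$ to which $v_L,v_{D_1},\dots,v_{D_n}$ are tangent has at least this dimension. Every exact model contains such a submanifold. In particular $d(L)=\dim_{\mathbb C}O$.*

*Proof.* Let $\pi$ and $\ell$ be the positive right and left Perron vectors of $L$. If $\ell^Tf\ne0$, then $[e^{tL}f]\to[\pi]$ as $t\to\infty$. The orbit $O$ spans $V$, so it contains such a point $[f]$. Since $O$ is closed, it contains $[\pi]$. The generators of $\mathfrak g$ are real, so $O$ is a smooth variety defined over $\mathbb R$. Its real points therefore form a manifold of dimension $\dim_{\mathbb C}O$. The open part $O\cap\Delta$ is nonempty and is preserved by (1).

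If the generating fields are tangent to a submanifold $S$, so are their brackets. At $p\in S$ these fields and their brackets span a space of dimension $\dim_{\mathbb C}(G\cdot p)$. This is at least $\dim_{\mathbb C}O$, because the closure of $G\cdot p$ contains $O$.

For the third assertion we use Krener's accessibility argument [6]. Fix a point $p$ in an exact model. Consider all maps

$$(t_1,\dots,t_j)\longmapsto[e^{t_jA_j}\cdots e^{t_1A_1}p],\qquad t_1,\dots,t_j>0,$$

with $A_1,\dots,A_j\in\{L,D_1,\dots,D_n\}$. Their images lie in the model. Choose a map and a point at which the rank is as large as possible. The rank is constant near that point, so a small neighborhood maps onto a submanifold $S$.

Suppose that a generating field fails to be tangent to $S$ somewhere. Appending its flow gives a map of larger rank at $t_{j+1}=0$, and hence at small $t_{j+1}>0$. This contradicts maximality. $\square$

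**Lemma 6.** (a) *If $\mathfrak s$ is not simple, then $L$ splits.*

(b) *If $L=L'\otimes I+I\otimes L''$, then $\mathfrak s=\mathfrak s'\oplus\mathfrak s''$, where $\mathfrak s'$ and $\mathfrak s''$ are the algebras of $L'$ and $L''$. Moreover $d(L)=d(L')+d(L'')$.*

(c) *A Markov generator that splits is itself of the form $L'\otimes I+I\otimes L''$.*

*Proof.* (a) Write $\mathfrak s$ as a sum of two nonzero ideals. Then $V=V'\otimes V''$, with both factors of dimension at least two. Every element of $\mathfrak g$ has the form $A'\otimes I+I\otimes A''$.

For $D_i$ both parts are diagonalizable. If both were nonscalar, $D_i$ would have at least three eigenvalues. Hence each $D_i$ acts on one factor only, and this divides the coordinates into two groups.

The joint eigenspaces of the $D_i$ in $V$ are lines. They are also the tensor products of the joint eigenspaces in $V'$ and $V''$. It follows that both groups are nonempty, that $X=X'\times X''$, and that

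$$e_x=\gamma(x)\,e'_{x'}\otimes e''_{x''}$$

for eigenbases $e',e''$ and nonzero complex numbers $\gamma(x)$. Therefore

$$L(y,x)=\gamma(x)\gamma(y)^{-1}(A'\otimes I+I\otimes A'')(y,x)$$

for some complex matrices $A',A''$. Take absolute values off the diagonal and real parts on it. This exhibits a splitting, with $u=|\gamma|^{-1}$.

(b) Since both groups in (a) are nonempty, an ideal of $\mathfrak g$ that contains $I$ and all the $D_i$ is the whole of $\mathfrak g$. We apply this fact to the algebra $\mathfrak g'$ of $L'$.

The set $\{A\in\mathfrak g':A\otimes I\in\mathfrak g\}$ contains $I$ and the $D_i$ of the first group. It is an ideal of $\mathfrak g'$, because $[L,A\otimes I]=[L',A]\otimes I$. So it equals $\mathfrak g'$. The same holds for the second factor, which gives $\mathfrak s=\mathfrak s'\oplus\mathfrak s''$. The closed orbit is the Segre product $O'\times O''$, and Lemma 5 applies.

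(c) Suppose that $u^{-1}Lu+cI=L'\otimes I+I\otimes L''$. Since $L$ is Markov, the diagonal of $u$ is a positive left eigenvector of this matrix. By uniqueness it is a product of Perron vectors of the two factors. Conjugating back by a product preserves the required form. $\square$

For independent bit flips with positive rates, Lemma 6 gives $\mathfrak s=\mathfrak{sl}_2^{\,n}$ and $d(L)=n$. The smallest exact model consists of the product distributions. The flow studied in [1] is thus the completely split case.

## 4 A sign certificate with three jumps

Let $r\ge5$, and let $W$ be $\Lambda^k\mathbb C^r$ with $2\le k\le r-2$, or $\Lambda^{\rm ev}\mathbb C^r$. Let $\Omega$ be the corresponding set of configurations. Write $\mathfrak q$ for the algebra of operators (5) on $W$ with arbitrary complex coefficients, where $C=R=0$ for $\Lambda^k$. It is $\mathbb CI\oplus\mathfrak{sl}_r$ in the first case. In the second it is $\mathbb CI\oplus\mathfrak{so}_{2r}$ in a half-spin representation [5, Lecture 20].

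An element of $\mathfrak q$ may couple any two sites. We show that nonnegative rates leave only a ring.

**Lemma 7.** *If some linear isomorphism $V\cong W$ carries $\mathfrak g$ into $\mathfrak q$, then $(X,L)$ is a ring system on $\Omega$.*

*Proof.* **Coordinates.** The $D_i$ commute and are diagonalizable, so they lie in a Cartan subalgebra of $\mathfrak q$. After a conjugation we may assume that they are combinations of $I$ and the $\xi_a\partial_a$. Comparing joint eigenlines gives a bijection $x\mapsto\eta$ from $X$ to $\Omega$, with $e_x=\gamma(x)\xi_\eta$. Each $x_i$ is an affine function

$$\varphi(\eta)=\varphi_0+\sum_a\varphi_a\eta_a$$

with exactly two values.

Suppose that some state allows flips of two disjoint pairs of sites, and that each flip changes $\varphi$. Then $\varphi$ takes values $v,\ v+\alpha,\ v+\alpha',\ v+\alpha+\alpha'$ with $\alpha,\alpha'\ne0$. At least three of these are distinct, so this cannot happen.

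On $\Omega_k$, exchanging unequal values at $a$ and $b$ changes $\varphi$ exactly when $\varphi_a\ne\varphi_b$. Any two disjoint exchanges are possible in a common state, since $2\le k\le r-2$. So there are no two disjoint pairs with unequal coefficients. As $r\ge5$, all the $\varphi_a$ except at most one are equal.

On $\Omega_{\rm ev}$, suppose that $\varphi_a\ne0$ and $\varphi_c\ne0$ with $a\ne c$. Choose two further sites $b,d$. One of $\varphi_a\pm\varphi_b$ is nonzero, and so is one of $\varphi_c\pm\varphi_d$. Prescribe the four values accordingly, and use a fifth site to fix the parity. This is the excluded situation, so at most one $\varphi_a$ is nonzero.

In both cases $\varphi$ depends on a single $\eta_a$. Hence $x_i$ is $\eta_a$ or $1-\eta_a$.

**Jumps.** Write $L\in\mathfrak q$ as a combination of $I$, the $\xi_a\partial_a$, and *terms* $\lambda\psi_a\psi_b$. Here $a\ne b$, $\lambda\ne0$, and $\psi_a\in\{\xi_a,\partial_a\}$. A term flips two sites from prescribed values, and different terms occupy different matrix entries. In the basis $(e_x)$, each term is therefore a nonnegative matrix.

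In the basis $(\xi_\eta)$, the nonzero entries of a term are $\pm\lambda$. Take absolute values off the diagonal and real parts on it, as in Lemma 6. Then $L$ is equivalent to a matrix of the form (3), except that arbitrary pairs $\{a,b\}$ may still carry weights.

Let $\Gamma$ be the graph on the sites whose edges are the pairs that carry a term. The parity of the number of particles in a component of $\Gamma$ is conserved. For a nonempty proper set of sites, that parity is not constant on $\Omega$. Irreducibility therefore makes $\Gamma$ connected. It also implies that each site is filled by some term and emptied by some term.

**Signs.** Suppose that a site $a$ has degree at least three. We can choose terms on three distinct edges at $a$, not all of which fill $a$ and not all of which empty it. Indeed, take one filling and one emptying term. If they lie on the same edge, replace one of them by a term of the same type on another edge. Then add a term on a third edge.

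Say that two of these terms fill $a$; the other case follows by exchanging $\xi_a$ and $\partial_a$. Up to nonzero scalars the three terms are

$$E=\xi_a\psi_b,\qquad F=\partial_a\psi_c,\qquad E'=\xi_a\psi_d,$$

with $a,b,c,d$ distinct. Since $\xi_a\partial_a\xi_a=\xi_a$, anticommutation gives

$$EFE'=-\xi_a\psi_b\psi_c\psi_d,\qquad E'FE=-\xi_a\psi_d\psi_c\psi_b=-EFE'.\tag{8}$$

This operator is nonzero on $W$, because it only requires prescribed values at four sites. On $\Omega_{\rm ev}$ a fifth site fixes the parity. On $\Omega_k$ all terms are hops, so the prescribed values are two ones and two zeros.

Restoring the scalars multiplies both products in (8) by the same nonzero number. We obtain two nonzero nonnegative matrices whose sum is zero, which is impossible.

Thus $\Gamma$ is connected and has maximum degree at most two. It is a path or a cycle through all the sites. Numbering the sites along it gives (3). $\square$

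Identity (8) is the exchange relation for fermionic hopping operators used by Levin and Wen [7]. It does not require any jump to be reversible.

## 5 From the orbit to classification and exit

We use the following theorem of Serre and Deligne [8, Section 3], [9, Section 1.3]. Let a simple complex Lie algebra act irreducibly on a finite-dimensional space, and suppose that some semisimple element has exactly two eigenvalues. Then the representation is one of the following:

- an exterior power of the standard representation of $\mathfrak{sl}_r$;
- the standard representation of $\mathfrak{sp}_{2r}$ or $\mathfrak{so}_{2r}$;
- the spin representation of $\mathfrak{so}_{2r-1}$, or a half-spin representation of $\mathfrak{so}_{2r}$.

The closed orbits of these representations are standard [5, Lecture 23]. We group them in four rows.

| Representation | $O$ | $\dim O$ |
|---|---|---|
| $\Lambda^k\mathbb C^r$ with $r\ge5$, $2\le k\le r-2$ | Grassmannian | $k(r-k)$ |
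| spin or half-spin with $r\ge5$ | spinor variety | $r(r-1)/2$ |
| standard of $\mathfrak{so}_{2r}$; $\Lambda^2\mathbb C^4$; spin or half-spin with $r=4$ | quadric | $N-2$ |
| all remaining cases | $\mathbb P(V)$ | $N-1$ |

In the third row, $\mathfrak s$ preserves a nondegenerate symmetric bilinear form.

*Proof of Theorem 1.* Additivity is Lemma 6, and attainment is Lemma 5. Suppose that $L$ does not split. Then $\mathfrak s$ is simple by Lemma 6. The traceless part of $D_1$ has two eigenvalues, so the table applies, and $d(L)=\dim O$.

The spin representation of $\mathfrak{so}_{2r-1}$ is the restriction of a half-spin representation of $\mathfrak{so}_{2r}$. The two half-spin representations differ by an automorphism. Lemma 7 therefore applies in the first two rows, and shows that $(X,L)$ is a ring system with the same $r$ and $k$.

Conversely, a ring system has $d(L)<N-2$, by Proposition 4 and (7). It thus belongs to one of the first two rows. We must check that two ring presentations of the same system give the same dimension.

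The largest power of two dividing $\binom rk$ is at most $r$, by Legendre's formula. So $|\Omega_k|$ is not a power of two, and $N$ determines the type of $\Omega$. For $\Omega_{\rm ev}$ it also determines $r$. For $\Omega_k$ the affine dimension of $X$ is $r-1$, since at most one site is unrepresented. Then $N=\binom rk$ determines $\{k,r-k\}$. This proves the first two cases.

It remains to separate the last two rows. If $L$ is antipodal, put

$$\langle f,g\rangle=\sum_x\beta(x)f(x)g(\bar x).$$

Equation (4) says that $L-\frac c2I$ is skew for this symmetric form, and so is each $D_i-\frac12I$. The quadric $\langle f,f\rangle=0$ is therefore $G$-invariant. It contains $O$, so $d(L)\le N-2$.

Conversely, in the third row there is an invariant symmetric form. It is unique up to a scalar, so it can be taken real. The traceless part of $D_i$ is skew and has two eigenvalues that differ by one. These eigenvalues must be $\pm\frac12$. Hence $\langle e_x,e_y\rangle=0$ unless $y=\bar x$. By nondegeneracy, $X$ is closed under complementation and $\beta(x)=\langle e_x,e_{\bar x}\rangle$ never vanishes. Skewness of the traceless part of $L$ is (4).

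Finally, if $d(L)=N-1$, the submanifold supplied by Lemma 5 is open in $\Delta$. $\square$

*Proof of Theorem 2.* (a) Let $\rho\le M$ be the largest rank of $Dp_\theta$. The minors of order $\rho+1$ of the matrix $[Dp_\theta,\ v_L(p_\theta)]$ are analytic in $\theta$.

Suppose that they all vanish identically. Near a parameter of rank $\rho$, the image is then a $\rho$-dimensional submanifold to which $v_L$ is tangent. So is each $v_{D_i}$, because $v_{D_i}(p_\theta)=a_i\,\partial p_\theta/\partial a_i$. Lemma 5 gives $d(L)\le\rho$, a contradiction. Some minor is therefore nonzero outside a null set.

(b) Let $Z\subseteq\mathbb P(V)$ be the Zariski closure of the family, so that $\dim Z\le M$. Its homogeneous ideal is generated by real polynomials. It is stable under the derivations $P\mapsto dP_f(D_if)$ and $P\mapsto dP_f(f)$.

Suppose that it is also stable under $P\mapsto dP_f(Lf)$. Each of its graded pieces is then a $\mathfrak g$-module, so $Z$ is $G$-invariant. This gives $O\subseteq Z$, contrary to $M<d(L)$.

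Hence there is a real homogeneous $P$ vanishing on $Z$ for which

$$Q(\theta)=dP_{f_\theta}(Lf_\theta)$$

is a nonzero polynomial. As in [1], the expansion $P(e^{tL}f_\theta)=tQ(\theta)+O(t^2)$ proves the exit. $\square$

*Proof of Corollary 3.* In an irreducible ring system, the edges that carry a nonzero weight form a connected graph on all $r\ge5$ sites. The parity argument in Lemma 7 shows this.

(a) A jump of a ring system flips two sites. If it changes only one coordinate, one of those sites is unrepresented. There is at most one unrepresented site, and it lies on two edges of the ring. Two edges cannot connect five sites, so the system is not a ring system.

For the Gibbs sampler, the flip rate at $i$ depends on $x_j$ whenever $i$ and $j$ are coupled. Lemma 6(c) excludes a splitting when the coupling graph is connected.

(b) If $L$ splits, one jump from each factor produces a four-cycle. In a ring system, choose two disjoint edges with nonzero weights and a state in which a move on each is possible. These two moves also produce a four-cycle. Both possibilities are excluded, so Theorem 1 gives the bound.

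(c) The empty state is absorbing. Conditioning on $X=\{0,1\}^n\setminus\{0\}$ therefore sends an exact model to an exact model for the submatrix on $X$. Conditioning is locally Lipschitz, so it does not increase dimension. The submatrix is irreducible and has only one-coordinate jumps. It does not split, because $X$ is not a product. Apply (a) with $N=2^n-1$. $\square$

**Remark 8.** All four cases of Theorem 1 occur. An irreducible ring matrix on $X=\Omega_k$ or $X=\Omega_{\rm ev}$ does not split, since these sets are not products.

For the third case, take $X=\{0,1\}^n$ with $n\ge4$, and put $\beta(x)=(-1)^{x_1+x_2}$. Jump at rate one between any two states of opposite sign. Then (4) holds with $c=-2^n$. There are jumps that change exactly the coordinates $\{1,3,\dots,n\}$, and others that change exactly $\{2,3,\dots,n\}$. These exclude a splitting. They also exclude a ring, since on the full cube a ring jump changes at most two coordinates.

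For the last case, take any irreducible chain with a prime number $N\ge3$ of states.

## 6 Projected transport flow and filtering

Let $L$ be an irreducible reversible Markov generator. By Maas [10], the field $v_L$ is the negative gradient of relative entropy in the logarithmic-mean transport metric. On a smooth chart of a model, the natural gradient flow [11] follows the orthogonal projection of $v_L$ onto the tangent space. Its residual vanishes exactly where $v_L$ is tangent.

Theorem 2(a) shows that this residual is generically nonzero for every analytic family (2) with fewer than $d(L)$ parameters. For the dynamics in Corollary 3(a) and (b), no choice of depth, connectivity or analytic activation removes it with fewer than $N-2$ parameters. Changing the metric does not help, since tangency does not depend on it.

For a reversible ring system the residual vanishes on the model of Proposition 4. In the Pfaffian case the natural gradient flow is therefore the Riccati equation (6). It can be evaluated without inverting a graph Laplacian of size $N$.

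The number $d(L)$ also limits exact inference. Suppose that the bits of an irreducible Markov chain can be observed at arbitrary times, each with independent additive Gaussian noise. Bayes' rule multiplies the conditional law by a bias, and every bias can occur. The conditional laws reachable from a positive prior thus form an exact model. If they are all recovered from a state in $\mathbb R^M$ by a locally Lipschitz map, then $M\ge d(L)$. For ring systems with a prior in the model of Proposition 4, that proposition gives the exact update between observations.

## 7 Scope and earlier work

The computation of Wasserstein natural gradients for Boltzmann machines was discussed at an AIM workshop [12]. The exact-invariance question, and its reading as a projection residual, come from [1], which treats one flow and hidden widths one and two.

Theorem 1 covers every irreducible flow and every model with free visible biases, within the following limits. It gives no lower bound for approximate solutions. Reducible chains are treated only by conditioning, as in Corollary 3(c). For a split flow it gives the least possible dimension, but does not decide which larger architectures are invariant. In particular it does not imply the two-hidden-unit theorem of [1]. The choice of biased variables also matters. Glauber's chain has a small exact model for domain-wall biases, whereas Corollary 3(a) excludes one for spin biases.

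Attaching a Lie algebra to a generator and its observations is the estimation-algebra method of Brockett and Clark [13]. Yau and Hu classified the finite-dimensional algebras of maximal rank for Euclidean diffusions [14]. On a finite state space every such algebra is finite-dimensional, so the relevant quantity is the dimension of its smallest orbit.

The closest classifications we know are in quantum control. Aguilar, Cichy, Eisert and Bittel showed that Lie algebras generated by Pauli strings are, up to direct sums, free-fermionic or exponentially large [15]. Kökcü, Wiersema, Kemper and Bakalov classified the algebras of one- and two-local Pauli interactions on graphs [16]. Brod and Childs showed that, among connected graphs, matchgates fail to be universal only on paths and cycles [17]. These works begin with operators of a prescribed form. Here $L$ is an arbitrary irreducible matrix with nonnegative rates, and both the pair structure of its jumps and their arrangement on a ring are conclusions.

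The contribution is the resulting classification of flows and the exit theorem for arbitrary architectures. The representation-theoretic list, the accessibility argument, the exchange identity and the solvability of free-fermion chains are credited where they are used. No step relies on a computer calculation.
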